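# A Short Proof of the Sure Screening Property for Censored Composite Conditional Quantile Screening

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the sure screening theorem of Liu and Li for the censored composite conditional quantile coefficient (cCCQC). We assume independent and identically distributed data, a continuous response distribution, and censoring independent of the response. The estimated coefficient is then within $\eta$ of its population value with probability at least $1-4\exp(-n\eta^2/128)$. Under the original minimum signal condition, this gives the sure screening property with explicit constants and without the original density and follow-up conditions. The proof uses the monotonicity of the censoring weights, an exponential moment bound for the Kaplan–Meier estimator that we prove directly, and McDiarmid's inequality. Rank consistency follows when the active and inactive coefficients are separated by a fixed gap and $\log p=o(n)$.

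**Keywords:** high-dimensional survival data; Kaplan–Meier estimator; sure screening property; rank consistency property

**2020 Mathematics Subject Classification:** 62H20; 62N01; 60E15

## 1 Introduction

Survival studies often record far more covariates than subjects, and censoring hides part of the response. A common first step is to rank the covariates by a marginal utility and discard those ranked low. Fan and Lv [1] introduced this approach for linear models, and Zhu et al. [2] gave a model-free version. For censored responses, He et al. [3] used marginal quantile regressions and Song et al. [4] used a weighted rank correlation. Wu and Yin [5] screened at a fixed quantile level, with the redistribution weights of Wang and Wang [6]. Liu and Li [7] integrated that utility over quantile levels to obtain the cCCQC. Their main theorem says that thresholding the cCCQC keeps every active covariate with high probability.

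The difficulty in that theorem is that the Kaplan–Meier estimator enters both a ratio and a discontinuous indicator. The argument in [7], the only one we know for this theorem, uses uniform rates for the estimator and its inverse from [3]. It also adapts a perturbation lemma and tail estimates from [5], and a U-statistic argument from [2]. The available bounds for the Kaplan–Meier error bring conditions of their own. Földes and Rejtő [8] work on an interval where the probability of remaining at risk is positive, and the recent bound of Cui and Papanicolaou [9] has a similar restriction. Bitouzé et al. [10] cover the whole line, but weight the error by the survival function of the censoring time.

In this paper, we observe that neither uniform control nor any estimate of the quantile function is needed. After integration over the quantile level, each subject's score is a Lipschitz function of the Kaplan–Meier estimator at that subject's observed time. The sum of the squared errors at these times can be bounded directly. This has three advantages. First, the proof is short and quotes only McDiarmid's inequality [11]. Second, apart from independent censoring and the minimum signal condition, it needs only a continuous response distribution. Third, the constants are explicit and do not depend on how the quantile range is truncated.

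Several of the ingredients are classical. Redistribution of mass is due to Efron [12], and the integral computed in Lemma 3 is one minus the imputed rank used by Yan et al. [13]. Lemma 4 uses the exponential martingale of a counting process, a standard tool in survival analysis [14–15]. Reeve [16] used a martingale to shorten the proof of the Dvoretzky–Kiefer–Wolfowitz inequality for uncensored data. We have not seen the inequality of Lemma 4 stated elsewhere.

Section 2 defines the procedure and states the two theorems. Section 3 compares the argument with earlier ones. The appendices contain the complete proofs.

## 2 Method

### 2.1 The Coefficient and Its Estimator

Let $Y$ be a real response with distribution function $F$, let $C$ be a censoring variable independent of $Y$, and let $\mathbf z=(Z_1,\dots,Z_p)^\top$ be the covariates. From $n$ independent copies of $(Y,C,\mathbf z)$ we observe $X_i=\min(Y_i,C_i)$, $\Delta_i=I(Y_i<C_i)$ and $\mathbf z_i=(Z_{i1},\dots,Z_{ip})^\top$. Put

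$$
N(y)=\sum_{i=1}^n\Delta_iI(X_i\le y),\qquad R(y)=\sum_{i=1}^nI(X_i\ge y).
$$

The Kaplan–Meier estimator is $\widehat F_n=1-\widehat S$, where

$$
\widehat S(y)=\prod_{s\le y}\Big\{1-\frac{N(s)-N(s-)}{R(s)}\Big\}
$$

and the product runs over the jump times of $N$.

For $H=F$ or $H=\widehat F_n$ and $0<\tau<1$, let $H^{-1}(\tau)=\inf\{y:H(y)\ge\tau\}$, with $\inf\emptyset=\infty$. The redistribution weights are

$$
w_{i\tau}(H)=\begin{cases}1,&\text{if }\Delta_i=1\text{ or }H(C_i)>\tau,\\[2pt] \dfrac{\tau-H(C_i)}{1-H(C_i)},&\text{otherwise.}\end{cases}
$$

The true and estimated scores are

$$
\psi_i(\tau)=\tau-w_{i\tau}(F)I\{X_i<F^{-1}(\tau)\},\qquad
\widehat\psi_i(\tau)=\tau-w_{i\tau}(\widehat F_n)I\{X_i<\widehat F_n^{-1}(\tau)\}.
$$

Let $\mathcal T=[\delta^*,1-\delta^*]$, where $0\le\delta^*<1/2$ may depend on $n$. The truncated cCCQC of $Z_k$ and its estimator, equations (4) and (5) of [7], are

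$$
\omega_k=\mathsf E\int_{\mathcal T}\big[\mathsf E\{\psi_1(\tau)I(Z_{1k}<Z_{2k})\mid Z_{2k}\}\big]^2\,\mathrm d\tau, \tag{1}
$$

$$
\widehat\omega_k=\frac1n\sum_{j=1}^n\int_{\mathcal T}\Big\{\frac1n\sum_{i=1}^n\widehat\psi_i(\tau)I(Z_{ik}<Z_{jk})\Big\}^2\mathrm d\tau. \tag{2}
$$

The weights lie in $[0,1]$. Hence the scores lie in $[-1,1]$, and $\omega_k,\widehat\omega_k\in[0,1]$.

### 2.2 The Screening Procedure

Let $\mathcal A$ be the set of indices $k$ for which the conditional distribution of $Y$ given $\mathbf z$ depends on $Z_k$. We use two assumptions.

**Assumption 1** There are constants $c>0$ and $0<t\le1/2$ such that $\min_{k\in\mathcal A}\omega_k\ge2cn^{t-1/2}$.

**Assumption 2** $F$ is continuous.

Assumption 1 is the signal condition of [7]. Assumption 2 replaces Assumptions 2–4 of that paper, which require $F$ and the censoring distribution to be twice differentiable, bound their densities, and restrict the follow-up time. The procedure selects

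$$
\widehat{\mathcal A}=\{k:\widehat\omega_k\ge cn^{t-1/2}\}.
$$

**Theorem 1 (Sure Screening Property)** In the setting of Section 2.1, let Assumption 2 hold. Then for all $n$, $k$ and $\eta>0$,

$$
\mathsf P(|\widehat\omega_k-\omega_k|\ge\eta)\le4\exp(-n\eta^2/128). \tag{3}
$$

If Assumption 1 also holds, then

$$
\mathsf P(\mathcal A\subseteq\widehat{\mathcal A})\ge1-4|\mathcal A|\exp(-c^2n^{2t}/128). \tag{4}
$$

Theorem 1 of [7] bounds the same probability from below by

$$
1-O\Big[|\mathcal A|\Big\{\exp(-c_1n^{2t})+\exp\big(c_2n\log(1-\tfrac12s_nn^{t-1/2})\big)\Big\}\Big].
$$

Its hypotheses imply ours, and its second exponential is positive. So (4) gives that theorem in full, with $c_1=c^2/128$, any $c_2>0$ and any $s_n\in(0,2n^{1/2-t})$. Censoring still matters in (4), because it can shrink the coefficients that appear in Assumption 1.

For the ranking of the covariates, let $p=p_n$ and assume a gap between the two groups of coefficients.

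**Assumption 3** $\liminf_{n\to\infty}\{\min_{k\in\mathcal A}\omega_k-\max_{k\notin\mathcal A}\omega_k\}\ge d_1$ for a constant $d_1>0$.

**Theorem 2 (Rank Consistency Property)** In the setting of Section 2.1, let Assumptions 2 and 3 hold and let $\log p=o(n)$. Then, almost surely,

$$
\liminf_{n\to\infty}\Big\{\min_{k\in\mathcal A}\widehat\omega_k-\max_{k\notin\mathcal A}\widehat\omega_k\Big\}\ge d_1 .
$$

Theorem 2 of [7] assumes $p=o\{\exp(an^{t+1/2})\}$ for every $a>0$. Since $t\le1/2$, this implies $\log p=o(n)$, so that theorem is also included.

## 3 Comparative Studies

The procedure is unchanged, so we refer to [7] for simulations and compare only the proofs.

**Table 1 The three steps of the proof of Theorem 1**

| Step | In [7] | In this paper |
|---|---|---|
| Perturbing the scores | Lemma adapted from [5], followed by three tail estimates | Monotonicity and one integral (Lemma 3) |
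| Kaplan–Meier error | Uniform rates for $\widehat F_n$ and $\widehat F_n^{-1}$, quoted from [3] | One exponential moment, proved directly (Lemma 4) |
| Sampling error | Two U-statistics and an argument adapted from [2] | One use of McDiarmid's inequality |

It is essential to keep the integral over $\tau$ in the first step. In (A.4) of [7] it is replaced by a supremum for each subject. This leads to the average over $i$ of

$$
\sup_{\tau\in\mathcal T}I\{F^{-1}(\tau)-\varepsilon<Y_i\le F^{-1}(\tau)+\varepsilon\}.
$$

That supremum equals one whenever $Y_i$ lies between the two extreme quantiles, so the average does not become small with $\varepsilon$. Lemma 3 avoids this problem.

In the second step one could quote the inequality of [10]. That would import the main probabilistic work from a long paper, and would leave the weight on the error to be handled. Lemma 4 needs no weight, because a region where few subjects remain at risk also contains few of the $X_i$.

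**Example 1** The simulations in [7] use $C=\min(\widetilde C,L)$, with $\widetilde C$ uniform on $(1,L+2)$. For a fixed study length $L$ this distribution has an atom, so it is not differentiable. Inequality (3) still applies, and it also allows the choice $\delta^*=1/n$ recommended there.

**Example 2** Paper [7] does not specify $\widehat F_n^{-1}(\tau)$ at levels that $\widehat F_n$ never reaches. One could set it equal to $\max_iX_i$, or place the remaining mass of $\widehat F_n$ at that point. When the censoring distribution is continuous, as in [7], either choice alters only one subject's score. It therefore changes $\widehat\omega_k$ by at most $2/n$, which affects only the constants in Theorem 1.

## Appendix A: Proof of Theorem 1

We use McDiarmid's inequality [11] in the following form. If a function $V$ of $n$ independent random elements changes by at most $b$ when any one of them is changed, then

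$$
\mathsf P(|V-\mathsf EV|\ge x)\le2\exp\{-2x^2/(nb^2)\},\qquad x>0.
$$

Two lemmas control the effect of estimating $F$.

**Lemma 3** For every $i$,

$$
\int_0^1|\widehat\psi_i(\tau)-\psi_i(\tau)|\,\mathrm d\tau\le|\widehat F_n(X_i)-F(X_i)|.
$$

**Proof** Let $H$ be $F$ or $\widehat F_n$, and put $u=H(X_i)$. By right continuity, $X_i<H^{-1}(\tau)$ if and only if $u<\tau$. Hence $w_{i\tau}(H)I\{X_i<H^{-1}(\tau)\}$ is zero for $\tau\le u$. For $\tau>u$ it equals $1$ if $\Delta_i=1$, and $(\tau-u)/(1-u)$ if $\Delta_i=0$.

In both cases it is nonincreasing in $u$, and its integral over $\tau\in(0,1)$ is $(1+\Delta_i)(1-u)/2$. So $\widehat\psi_i-\psi_i$ does not change sign, and the integral of its absolute value is $\tfrac12(1+\Delta_i)|\widehat F_n(X_i)-F(X_i)|$. □

**Lemma 4** If $F$ is continuous and $C$ is independent of $Y$, then

$$
\mathsf E\exp\Big[\frac12\sum_{i=1}^n\{\widehat F_n(X_i)-F(X_i)\}^2\Big]\le\sqrt e .
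$$

**Proof** Put $S=1-F$ and $D=\widehat S-S$. A subscript minus denotes a left limit, and integrals without limits are over $\mathbb R$.

The uncensored times are almost surely distinct. So $\mathrm dD=\mathrm dF$ between the jumps of $N$, and at each jump $D$ falls by $\widehat S_-/R$. Since $D(X_i)^2=\int I(y\le X_i)\,\mathrm d(D^2)(y)$, summing over $i$ gives

$$
\frac12\sum_{i=1}^nD(X_i)^2=\frac12\int R\,\mathrm d(D^2)
=\int DR\,\mathrm dF-\int D_-\widehat S_-\,\mathrm dN+\frac12\int\frac{\widehat S_-^2}{R}\,\mathrm dN. \tag{A.1}
$$

The last integral equals $\int\widehat S_-\,\mathrm d\widehat F_n$, which is at most $1$.

Next, $-1\le D_-S\le(1-S)S\le1/4$, and $\log(1-x)\ge-x-x^2$ for $x\le1/2$. Therefore

$$
\log(1-D_-S)\ge-D_-S-D_-^2=-D_-\widehat S_- .
$$

Define

$$
M(y)=\exp\Big\{\int_{(-\infty,y]}DR\,\mathrm dF+\int_{(-\infty,y]}\log(1-D_-S)\,\mathrm dN\Big\}.
$$

Then (A.1) gives $\exp\{\frac12\sum_iD(X_i)^2\}\le\sqrt e\,M(\infty)$, and it remains to show that $\mathsf EM(\infty)=1$.

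The process $M$ is bounded by $(2e)^n$. It satisfies $\mathrm dM=MDR\,\mathrm dF$ between the jumps of $N$, and at each jump it is multiplied by $1-D_-S$. Thus, with $K=M_-D_-$,

$$
M(\infty)-1=\sum_{i=1}^n\Big\{\int K(y)I(X_i\ge y)\,\mathrm dF(y)-\Delta_iK(X_i)S(X_i)\Big\}. \tag{A.2}
$$

Let $K_i$ be the process $K$ computed with $Y_i$ replaced by $+\infty$. The pair $(K_i,C_i)$ is independent of $Y_i$. Also $K(y)=K_i(y)$ for $y\le Y_i$, because the replacement changes neither $N$ nor $R$ before time $Y_i$. Integrating out $Y_i$ shows that both terms in the $i$th summand of (A.2) have expectation

$$
\mathsf E\int K_i(y)S(y)I(y<C_i)\,\mathrm dF(y).
$$

Hence $\mathsf EM(\infty)=1$. □

**Proof of Theorem 1** We may assume $\eta\le1$ and $n\eta^2\ge24$, since otherwise (3) is trivial. Then $6/n\le\eta/4$. Let $\widetilde\omega_k$ be defined by (2) with $\psi_i$ in place of $\widehat\psi_i$.

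Since $|a^2-b^2|\le2|a-b|$ on $[-1,1]$, Lemma 3 and the Cauchy–Schwarz inequality give

$$
|\widehat\omega_k-\widetilde\omega_k|\le\frac2n\sum_{i=1}^n|\widehat F_n(X_i)-F(X_i)|\le2\Big[\frac1n\sum_{i=1}^n\{\widehat F_n(X_i)-F(X_i)\}^2\Big]^{1/2}.
$$

By Lemma 4 and Markov's inequality,

$$
\mathsf P(|\widehat\omega_k-\widetilde\omega_k|\ge\eta/4)\le\sqrt e\,\exp(-n\eta^2/128). \tag{A.3}
$$

Expanding the square gives

$$
\widetilde\omega_k=\frac1{n^3}\sum_{i,l,j}I(Z_{ik}<Z_{jk})I(Z_{lk}<Z_{jk})\int_{\mathcal T}\psi_i(\tau)\psi_l(\tau)\,\mathrm d\tau .
$$

Each summand lies in $[-1,1]$, and has mean $\omega_k$ when $i,l,j$ are distinct. At most $3n^2$ triples have a repeated index, so $|\mathsf E\widetilde\omega_k-\omega_k|\le6/n\le\eta/4$. At most $3n^2$ triples contain a given index, so changing one observation changes $\widetilde\omega_k$ by at most $6/n$. McDiarmid's inequality with $x=\eta/2$ yields

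$$
\mathsf P(|\widetilde\omega_k-\omega_k|\ge3\eta/4)\le2\exp(-n\eta^2/72). \tag{A.4}
$$

Adding (A.3) and (A.4) proves (3), because $\sqrt e+2<4$.

Under Assumption 1, an index $k\in\mathcal A$ can be missing from $\widehat{\mathcal A}$ only if $\omega_k-\widehat\omega_k>cn^{t-1/2}$. Applying (3) with $\eta=cn^{t-1/2}$ and summing over $k\in\mathcal A$ proves (4). □

## Appendix B: Proof of Theorem 2

For each fixed $\eta>0$, inequality (3) gives

$$
\mathsf P\Big(\max_{k\le p}|\widehat\omega_k-\omega_k|\ge\eta\Big)\le4p\exp(-n\eta^2/128).
$$

The right side is summable in $n$ because $\log p=o(n)$. By the Borel–Cantelli lemma, $\max_{k\le p}|\widehat\omega_k-\omega_k|\to0$ almost surely. The estimated gap differs from the population gap by at most twice this maximum, so Assumption 3 gives the result. □
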